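# Unjamming the linear perceptron: logarithmic laws for ground states in the non-convex phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground states of the spherical perceptron with Gaussian patterns and linear (hinge) cost, in the thermodynamic limit, at constraint densities $\alpha>2$, where jamming is non-convex. From simulations of local minima, Franz, Sclocchi and Urbani proposed that pressure and energy have logarithmic singularities in the distance $\Delta\sigma$ from jamming, while the density $n_o$ of violated constraints is a power of $\Delta\sigma$ with exponent close to $0.83$. Starting from the Parisi formula, proved in a recent preprint, we show that ground states obey $p\asymp|\ln\Delta\sigma|^{-1/2}$ and $e\asymp\Delta\sigma|\ln\Delta\sigma|^{-1/2}$, but that $n_o=\Delta\sigma^{1+o(1)}$. The jamming exponent appears in a logarithm instead. If the cumulative distribution of positive gaps at jamming is $u^{1-\gamma+o(1)}$ with $0<\gamma<1$, then $n_o=\Delta\sigma|\ln\Delta\sigma|^{(1-\gamma)/(2\gamma)+o(1)}$. By a second recent preprint, this hypothesis holds at the density whose jamming margin is $-1$. There the exponent of the logarithm is $0.71155\ldots$

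## I. Introduction

A jammed system of soft constraints loses its rigidity continuously under decompression. If a violation of size $|h|$ costs $|h|^a$ with $a>1$, pressure and energy vanish as $\Delta\sigma^{a-1}$ and $\Delta\sigma^a$ [2]. The linear cost $a=1$ escapes this description, since the pressure exponent is zero. It is also the case in which the whole non-convex jammed phase is predicted to be critical [3], with the gap and force exponents $\gamma\simeq0.4127$ and $\theta\simeq0.4231$ of jammed spheres [4,5].

Franz, Sclocchi and Urbani [1] examined this transition in the spherical perceptron. In the convex regime $\alpha<2$, the replica symmetric solution gave them $p\sim|\ln\Delta\sigma|^{-1/2}$, $e\sim p\,\Delta\sigma$ and $n_o\sim\Delta\sigma$. For $\alpha>2$, where replica symmetry is broken, they followed local minima numerically. They found the same laws for $p$ and $e$, but $n_o\sim\Delta\sigma^\nu$ with $\nu\simeq0.83$. A scaling argument based on single avalanches led them to $1/\nu=1/2+1/(1+\theta)$. They noted that the exact mean-field equations should in principle determine these singularities. To our knowledge that analysis has not been carried out.

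Two recent preprints make a rigorous treatment possible. The first [8] proves the variational formula for the free energy predicted in [6,7]. The second [9] proves the gap and force power laws at the jamming point of margin $-1$; see also [10] for the identity relating the exponents. These power laws describe the jamming point itself. Unjamming with a linear cost is governed by a vanishing fraction of constraints, whose forces are far larger than the typical one.

The purpose of this work is to determine how these constraints behave. We prove the two logarithmic laws for all $\alpha>2$, and we show that $\nu=1$. Whenever the gaps at jamming follow a power law, we also find the exponent of the logarithmic correction to $n_o$. All statements concern **ground states**, with $N\to\infty$ taken first. We make no claim about the local minima selected by the algorithm of [1].

The mechanism is the following. In units of the pressure, the force on a constraint is the end value of a martingale of bounded variance, and a violation requires it to reach $1/p$. This Gaussian large deviation produces the logarithm. The cheapest way to achieve it uses all the available variance except an amount of order $p^2$. Marginal stability then leaves the gap a fluctuation of size $p^{1/\gamma}$, and this is the mean depth of a violation.

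## II. The model and its unjamming laws

Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $M=\lfloor\alpha N\rfloor$. On the sphere $|\mathbf X|^2=N$, the gaps and the cost at margin $\sigma$ are
$$h_\mu=\frac{\xi_\mu\cdot\mathbf X}{\sqrt N}-\sigma,\qquad \mathcal H_\sigma[\mathbf X]=\sum_\mu (h_\mu)_-,\tag{1}$$
where $x_\pm=\max(\pm x,0)$. A constraint is a *contact* if $h_\mu=0$ and an *overlap* if $h_\mu<0$. The *gap distribution* is $N^{-1}\sum_\mu\delta_{h_\mu}$. A ground state is a global minimizer of $\mathcal H_\sigma$.

Limits in $N$ are in probability. We will see that $e(\sigma)=\lim N^{-1}\min\mathcal H_\sigma$ exists and is convex. The pressure $p$ is $de/d\sigma$, or any subgradient. We set
$$\sigma_J=\sup\{\sigma:e(\sigma)=0\},\qquad\Delta\sigma=\sigma-\sigma_J.$$
The Appendix shows that, for $\alpha>2$, $\sigma_J$ is also the threshold of exact satisfiability. Finally, $n_o$ is the limit of $N^{-1}$ times the number of overlaps in a ground state. The symbol $\asymp$ means that a ratio stays between positive constants depending only on $\alpha$.

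Our two theorems take as input the Parisi formula of [8], stated as Eq. (6) below.

**Theorem 1.** *Let $\alpha>2$. Then $-\infty<\sigma_J<0$, the limit $n_o$ exists for $\sigma_J<\sigma<0$, and as $\Delta\sigma\downarrow0$,*
$$p\asymp\frac1{\sqrt{|\ln\Delta\sigma|}},\qquad e\asymp\frac{\Delta\sigma}{\sqrt{|\ln\Delta\sigma|}},\qquad n_o=\Delta\sigma^{1+o(1)}.\tag{2}$$
*The gap distribution of ground states at $\sigma_J$ converges weakly to a non-random measure $\nu_J$.*

**Theorem 2.** *Let $\alpha>2$ and $G_J(u)=\nu_J((0,u])$. Suppose that $G_J(u)=u^{1-\gamma+o(1)}$ as $u\downarrow0$, for some $0<\gamma<1$. Then, as $\Delta\sigma\downarrow0$,*
$$\frac e{n_o}=p^{1/\gamma+o(1)},\qquad n_o=\Delta\sigma\,|\ln\Delta\sigma|^{\frac{1-\gamma}{2\gamma}+o(1)}.\tag{3}$$

The hypothesis can be verified at one density, using the following part of the main theorem of [9], whose proof is computer-assisted. At $\sigma=-1$ there is an $\alpha_c$ such that the probability of satisfiability tends to one for $\alpha<\alpha_c$ and to zero for $\alpha>\alpha_c$. Under the Gibbs measure of $\frac12\sum(h_\mu)_-^2$ at inverse temperature $\beta$, the expected fraction of gaps in $(\delta,u]$ has a limit when $N\to\infty$, $\beta\to\infty$, $\alpha\downarrow\alpha_c$, $\delta\downarrow0$, in this order. The limit is $u^{1-\gamma+o(1)}$, with $\gamma=1/(2+\theta)$ and $0.4231063<\theta<0.4231088$.

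**Corollary 3.** *One has $\alpha_c>2$ and $\sigma_J(\alpha_c)=-1$. At $\alpha=\alpha_c$,*
$$n_o=\Delta\sigma\,|\ln\Delta\sigma|^{(1+\theta)/2+o(1)},\qquad \frac{1+\theta}2=0.71155\ldots$$

## III. Constitutive equations for ground states: two martingales

### A. The variational formula at zero temperature

Throughout, $\tau=1-t$, and likewise $\tau'=1-t'$, $\tau_1=1-t_1$, and so on. Let $\mathcal L$ be the set of positive, concave, nonincreasing functions $\lambda$ on $[0,1)$. Write $\zeta=-\lambda'$, using the right derivative. Concavity gives $\zeta\tau\le\lambda$ and $\lambda(t)\ge\lambda(0)\tau$. Let $\Gamma$ be the measure on $[0,1]$ with density $\zeta$ and an atom $\lambda(1^-)$ at $1$.

Let $\mathcal L_0$ consist of the piecewise linear $\lambda\in\mathcal L$ with $\lambda(1^-)=0$. For such $\lambda$ and Lipschitz $u$, the equation
$$\partial_t\varphi+\tfrac12\big(\partial_y^2\varphi+\zeta(\partial_y\varphi)^2\big)=0,\qquad\varphi(1,\cdot)=u\tag{4}$$
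is solved by the Cole–Hopf transformation. With $B$ a Brownian motion and $\mathcal F_t$ its filtration, one has [11]
$$\varphi_{u,\lambda}(t,y)=\sup_c\mathbb E\Big[u\Big(y+B_1-B_t+\int_t^1\zeta c\,ds\Big)-\frac12\int_t^1\zeta c^2ds\Big].\tag{5}$$
The supremum is over adapted controls. It is attained by the feedback $c=\partial_y\varphi$, which is bounded by $\operatorname{Lip}u$.

We use the theorem of [8] in the Parisi form of [6,7]. For bounded Lipschitz $u$, $\beta>0$, and the uniform probability measure on the sphere,
$$\frac1{\beta N}\ln\int e^{\beta\sum_\mu u(h_\mu)}d\mathbf X\ \to\ \inf_\lambda\Big\{\alpha\varphi_{u,\lambda}(0,-\sigma)+\frac12\int_0^1\Big(\frac1\lambda-\frac1{\beta\tau}\Big)dt\Big\},\tag{6}$$
where $\lambda\in\mathcal L_0$ has $\zeta=\beta$ near $t=1$.

The passage to zero temperature resembles that for spin glasses [12]. Put $l=\operatorname{Lip}u$. Deleting the noise in (5) shows that $\varphi(t_1,y)$ is within $l\sqrt{\tau_1}$ of $\sup_z[u(y+z)-z^2/2\lambda(t_1)]$. The maximum principle then gives, for $t\le t_1$,
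$$|\varphi_{u,\lambda}-\varphi_{u,\tilde\lambda}|(t,y)\le2l\sqrt{\tau_1}+\frac{l^2}2\Big(|\lambda-\tilde\lambda|(t_1)+\int_0^{t_1}|\zeta-\tilde\zeta|\Big).\tag{7}$$
So, for $t<1$, $\varphi$ extends to all $\lambda\in\mathcal L$ and is continuous under pointwise convergence of $\lambda$. Define
$$\mathcal P(u,\lambda)=\alpha\varphi_{u,\lambda}(0,-\sigma)+\frac12\int_0^1\frac{dt}\lambda,\qquad u_K(y)=-Ky_-.$$

**Proposition 4.** *For $K>0$, $-Ke(\sigma)=\inf_{\mathcal L}\mathcal P(u_K,\cdot)$. For bounded Lipschitz $\psi$ and $\lambda\in\mathcal L$,*
$$N^{-1}\max_{\mathbf X}\sum_\mu(u_K+\psi)(h_\mu)\le\mathcal P(u_K+\psi,\lambda)+o(1).$$

*Proof.* First let $u$ be bounded. The pattern matrix has norm $O(\sqrt N)$ with high probability. Integration over a cap of angular radius $1/\beta$ shows that the left side of (6) is within $O(\ln\beta/\beta)$ of $N^{-1}\max\sum u(h_\mu)$.

We show that the right side tends to $\inf\mathcal P(u,\cdot)$. Given $\lambda$ with $\int1/\lambda<\infty$, take the minimum of finitely many of its tangent lines and of $\beta\tau$. This function is admissible in (6), and its integral term is at most $\frac12\int1/\lambda$. Together with (7), this gives the upper bound. Conversely, replace an admissible $\lambda$ by $\lambda+\epsilon$. Then $\varphi$ grows by at most $l^2\epsilon/2$, while
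$$\int_0^1\frac{dt}{\lambda+\epsilon}\le\int_0^1\Big(\frac1\lambda-\frac1{\beta\tau}\Big)dt+\frac{2\ln(1/\epsilon)}\beta+\epsilon .$$

Now truncate $u_K$ below at $-KR$. This changes $N^{-1}\sum u_K(h_\mu)$ by $O(1/R)$, uniformly in $\mathbf X$. For $\psi=0$ the optimal controls are nonnegative, so $\varphi(0,-\sigma)$ changes by at most $K\mathbb E(B_1-\sigma+R)_-$, uniformly in $\lambda$. For general $\psi$ and fixed $\lambda$, the change also vanishes as $R\to\infty$, since the total drift is bounded. ∎

By Prékopa's theorem, $\varphi_{u_K,\lambda}$ is concave in $y$. Hence $e$ is convex.

### B. The gap and the force

Take $u=u_K$ and $\lambda\in\mathcal L$, and put $f=\partial_y\varphi$ and $b=-\partial_y^2\varphi$. Define
$$dY_t=\zeta f(t,Y_t)\,dt+dB_t,\quad Y_0=-\sigma,\qquad F_t=f(t,Y_t),\qquad H_t=Y_t+\lambda(t)F_t,\tag{8}$$
together with $b_t=b(t,Y_t)$ and $a_t=\lambda(t)b_t$. The description of forces by a martingale, and duality of the type in (c) below, appear in [9] for the quadratic cost, following [13].

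**Lemma 5.**

*(a) We have $0\le F_t\le K$, $0\le a_t\le1$, $f(t,-K\lambda(t)/2)=K/2$, and*
$$dF_t=-\frac{a_t}\lambda\,dB_t,\qquad dH_t=(1-a_t)\,dB_t,\qquad\frac d{dt}\mathbb Eb_t=\zeta\,\mathbb Eb_t^2.\tag{9}$$

*(b) The limits $F,H$ as $t\to1$ satisfy $F=0$ if $H>0$, and $F=K$ if $H<0$. Moreover,*
$$0\le H-(Y_t+B_1-B_t)\le K\lambda(t).\tag{10}$$

*(c) For every martingale $\tilde F$ with values in $[0,K]$ and every $\tilde\lambda\in\mathcal L$,*
$$\varphi_{u_K,\tilde\lambda}(0,-\sigma)\le\mathbb E\tilde F_1(B_1-\sigma)+\frac12\int\mathbb E\tilde F_t^2\,\tilde\Gamma(dt),\tag{11}$$
*with equality for $(\tilde F,\tilde\lambda)=(F,\lambda)$.*

*(d) For bounded Lipschitz $\psi$,*
$$\varphi_{u_K+\psi,\lambda}(0,-\sigma)\le\varphi_{u_K,\lambda}(0,-\sigma)+\mathbb E\psi(H)+\tfrac12\lambda(0)(\operatorname{Lip}\psi)^2.\tag{12}$$

*Parts (a) and (b) also hold for the process started from any $(t,y)$.*

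*Proof.* First let $\lambda\in\mathcal L_0$. Differentiating (4) and applying Itô's formula gives (9). From any starting point, $\mathbb Eb_s$ is finite for $s<1$ and grows at rate at least $\zeta(\mathbb Eb_s)^2$. This forces $b(t,y)\le1/\lambda(t)$. The function $K-f(t,-y-K\lambda(t))$ solves the same equation as $f$, with the same terminal value, which gives the value $K/2$. Part (b) follows from $F=u_K'(H)$ and (8).

For (c), insert $u_K(y)\le\tilde F_1y$ into (5), condition on $\mathcal F_t$, and maximize over $c_t$. Equality holds for $c=F$. The same computation shows that a control $c$ falls short of the optimum by at least $d^2/2$, where $d^2=\mathbb E\int\zeta(c_t-F_t)^2dt$. Its end point is within $\sqrt{\lambda(0)}\,d$ of $H$ in $L^1$. Maximizing over $d$ gives (d).

For general $\lambda$, take $\lambda_n\to\lambda$ with $\lambda_n\in\mathcal L_0$. On compact subintervals of $[0,1)$, $\zeta_n$ and $f_n$ are uniformly bounded, so Duhamel's formula bounds all $y$-derivatives of $f_n$ uniformly. These derivatives and the processes therefore converge there. This gives (a) and (10). Since $\mathbb E(H^n-H^n_t)^2\le\tau$, also $H^n\to H$ in $L^2$, and (d) follows.

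Next, $|\mathbb EH_t^nF_t^n+K\mathbb EH^n_-|\le K\sqrt\tau$. Letting $n\to\infty$ and then $t\to1$ gives $\mathbb E[HF+KH_-]=0$. The integrand is nonnegative, which proves (b).

The inequality (11) extends by continuity. For equality, stop $F^n$ at time $t$ in the equality for $\lambda_n$. This increases the right side by at most $K\sqrt\tau$. Now let $n\to\infty$ and $t\to1$. ∎

### C. Back to the ground states: gaps and isostaticity

Suppose $e(\sigma)>0$. By (11),
$$\varphi(0,-\sigma)\ge-\sqrt{(1+\sigma^2)KF_0}+\tfrac12\lambda(0)F_0^2.$$
Along a minimizing sequence $\varphi(0,-\sigma)$ stays below a negative constant. So $F_0$ is bounded away from zero, and both $\lambda(0)$ and $\int1/\lambda$ are bounded above. Helly's theorem, (7) and Fatou's lemma give a minimizer $\lambda$.

By concavity of $\varphi$, $\alpha F_0/K$ is a subgradient of $e$ at $\sigma$. The change $(K,\lambda)\to(sK,\lambda/s)$ multiplies $F$ and $\mathcal P$ by $s$ and leaves $H$ unchanged. From now on we fix a minimizer for each $\sigma$, normalized so that
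$$\alpha F_0=1,\qquad\text{and hence}\qquad 1/K\in\partial e(\sigma).$$

Apply Proposition 4 and (12) to multiples of $\psi$ of both signs. With high probability, every configuration with $\mathcal H_\sigma\le N(e+\epsilon)$ satisfies
$$\Big|N^{-1}\sum_\mu\psi(h_\mu)-\alpha\mathbb E\psi(H)\Big|\le\operatorname{Lip}\psi\,\sqrt{2\alpha\lambda(0)K\epsilon}+o(1).\tag{13}$$
The gap distribution of ground states thus converges to $\alpha$ times the law of $H$. Its second moment is bounded, so $e=\alpha\mathbb EH_-$.

**Lemma 6.** *If $\sigma\le0$ and $e(\sigma)>0$, then $n_o$ exists and equals $\alpha\mathbb P(H<0)$. For $0<\eta\le1/2$,*
$$\alpha\mathbb P(H=0)=1,\qquad\alpha\mathbb P(0<|H|<\eta)\le\frac{C_\alpha}{\ln(1/\eta)}.\tag{14}$$

*Proof.* A ground state of positive energy has at least $N-1$ contacts. Otherwise there is a direction orthogonal to $\mathbf X$ and to all contact patterns. The cost is locally affine along it, so a small move of one sign does not increase the cost. Returning to the sphere multiplies the point by some $s<1$. Since $(\sigma-sz)_+\le s(\sigma-z)_+$, this lowers the cost, a contradiction.

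Now take an $\eta$-net of the unit sphere with at most $(3/\eta)^N$ points. If some configuration has $j=\lceil(1+\epsilon)N\rceil$ gaps in $[-\eta,\eta]$, then at a net point these gaps have Euclidean norm at most $C\eta\sqrt j$. For a fixed point and index set, this has probability at most $(C'\eta)^j$. The union bound is at most $(C'')^N\eta^{\epsilon N}$, which vanishes for $\epsilon=C_\alpha/\ln(1/\eta)$.

So at most $\epsilon N+2$ gaps of a ground state satisfy $0<|h_\mu|\le\eta$. All claims follow by weak convergence. ∎

Let $Q$ be the upper tail of the standard Gaussian. By (10), $H\ge B_1-\sigma$. Hence (14) gives
$$\alpha Q(-\sigma)\ge1\quad\text{whenever }\sigma\le0\text{ and }e(\sigma)>0,\tag{15}$$
and $\sigma_J>-\infty$. At $\sigma=0$, use $\tilde\lambda=1$ and $\tilde F_1=\min((B_1)_-,K)$ in (11), with $K$ large. The resulting bound on $\mathcal P$ tends to $1/2-\alpha/4$. Thus $\sigma_J<0$ for $\alpha>2$.

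### D. The optimality conditions

Define
$$v(t)=\int_0^t\frac{ds}{\lambda^2},\qquad V=v(1),\qquad w(t)=V-v(t),\qquad\Pi(t)=\alpha\mathbb E[H_tF_t-HF].$$
By (9), $\Pi$ is nonincreasing. Let $S\subset[0,1)$ be the support of $d\zeta$, with the convention $\zeta(0^-)=0$.

**Lemma 7.** *We have $V=\alpha\mathbb EF^2<\infty$. With $m=Ke-\sigma$,*
$$\Pi(t)=m\tau\quad(t\in S),\qquad\int_t^1\frac{\Pi(s)-m(1-s)}{\lambda(s)}\,ds\ge0\quad(0\le t<1).\tag{16}$$

*Proof.* Put $r(t)=\alpha\mathbb EF_t^2$ and $D=r-v$. By Lemma 5(c), $\lambda$ minimizes $\int r\,d\tilde\Gamma+\int dt/\tilde\lambda$ with $r$ held fixed.

Adding a small multiple of $\min(1-t,1-s)$ to $\lambda$ gives $\int_s^1D\ge0$ for every $s$. In particular $V\le r(1)$. Rescaling $\lambda$ gives $\int D\,d\Gamma=0$, that is,
$$\lambda(1^-)D(1)+\int\Big(\int_s^1D\Big)d\zeta(s)=0 .$$
Thus $\int_s^1D$ attains its minimum value zero on $S$. As $D(0)>0$, we get $0\notin S$ and $D=0$ on $S$. If $\lambda(1^-)>0$, then $D(1)=0$. Otherwise $V<\infty$ forces $\zeta$ to be unbounded, so $S$ accumulates at $1$, and again $D(1)=0$.

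By (9), $d(\alpha\mathbb Eb_t)=\zeta\,dr=d(1/\lambda)+d(\zeta D)$, since $D\,d\zeta=0$. Hence $\alpha\mathbb Eb_t=m+1/\lambda+\zeta D$ for some constant $m$, and
$$\frac d{dt}\,\alpha\mathbb EH_tF_t=-\alpha\mathbb Eb_t+\lambda r'=-m+(\lambda D)'.$$
Therefore $\Pi=m\tau+\lambda D$, which gives (16). The values $\alpha H_0F_0=-\sigma+\lambda(0)D(0)$ and $\alpha\mathbb EHF=-Ke$ identify $m$. ∎

## IV. Pressure and energy close to jamming

Henceforth $\alpha>2$ and $\sigma_J<\sigma<\sigma_J/2$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines. Convexity gives $Ke\le\Delta\sigma$, so $m\asymp1$. We write $G(u)=\alpha\mathbb P(0<H\le u)$.

### A. Uniform estimates

After time $t$, the quadratic variations of $H$ and $F$ are at most $\tau$ and $w(t)$. We repeatedly use that a continuous martingale with quadratic variation at most $s$ rises by $x$ with probability at most $e^{-x^2/2s}$. Note also that $\tau\le\lambda^2w$.

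The variables $HF$ and $-H(K-F)$ are nonpositive, and $\int_t^1a(1-a)/\lambda\le\frac14\sqrt{\tau w}$. Therefore
$$H_tF_t\le\tfrac14\sqrt{\tau w},\qquad-H_t(K-F_t)\le\tfrac14\sqrt{\tau w}.\tag{17}$$

Lemma 7 gives $V\ge1/\alpha$. Since $\mathbb E(F-F_0)^4\le3V^2$, we have $\mathbb EF^4\le30V^2$. Hölder's inequality $(\mathbb EF^2)^3\le(\mathbb EF)^2\mathbb EF^4$ now bounds $V$. Equation (17) at $t=0$ bounds $\lambda(0)$ above, and $V\ge\lambda(0)^{-2}$ bounds it below. Thus
$$1/\alpha\le V\le30\alpha,\qquad\lambda(0)\asymp v(\tfrac12)\asymp w(\tfrac12)\asymp1.\tag{18}$$

Set $Z_t=-Y_t/\lambda(t)$ and $W_t=-\int_0^tdB/\lambda$. The process $W$ is a Brownian motion in the clock $v$, and
$$H_t=\lambda(F_t-Z_t),\qquad dF_t=a_t\,dW_t,\qquad dZ_t=dW_t+\frac\zeta\lambda(Z_t-F_t)\,dt.\tag{19}$$
By Lemma 5(a), both $F_t$ and $Z_t-F_t$ are nondecreasing functions of $Z_t$, and the latter vanishes at $K/2$. From (17), $F_t(F_t-Z_t)\le w/4$, so
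$$F_t\le(Z_t)_++\tfrac12\sqrt w.\tag{20}$$

**Lemma 8.**

*(a) If $0<t<1$ and $\mathbb P(Z_t\ge z)\ge Q(x)$, then $\mathbb P(Z_t\ge z+\epsilon)\ge Q(x+\epsilon/\sqrt{v(t)})$ for $\epsilon\ge0$.*

*(b) Let $T<1$ be a stopping time, and let $x\ge0$ satisfy $(x+1)\sqrt V<K/2$. If $F_T\le x\sqrt{w(T)}$, then $\mathbb P(H>0\mid\mathcal F_T)\ge Q(x)/2$. If $K-F_T\le x\sqrt{w(T)}$, then $\mathbb P(H<0\mid\mathcal F_T)\ge Q(x)/2$.*

*(c) We have $1-a_t\le e^{-F_t^2/2w}+e^{-(K-F_t)^2/2w}$.*

*Proof.* (a) Add $\epsilon v(\cdot)/v(t)$ to $W$ on $[0,t]$. The drift in (19) is nondecreasing in $Z$, so $Z_t$ increases by at least $\epsilon$. The shift has Cameron–Martin norm $\epsilon/\sqrt{v(t)}$. By the Neyman–Pearson lemma, a shift of norm $s$ takes a set of Gaussian measure $Q(x)$ to one of measure at least $Q(x+s)$ [14].

(b) In the first case $Z_T\le F_T<K/2$. By reflection, with probability at least $2Q(x)-2Q(x+2)\ge Q(x)$, the increment of $W$ reaches $-x\sqrt{w(T)}$ before reaching $\sqrt{w(T)}$ and before time $1$. The drift of $Z$ is then nonpositive until $Z\le0$, and this occurs before time $1$. From there, (10) gives $H>0$ with probability at least $1/2$. The second case is symmetric.

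(c) Start the process from $(t,y)$. For a fixed Brownian path, the terminal gap $H^{t,y}$ is nondecreasing and $1$-Lipschitz in $y$, because $0\le\lambda b\le1$. Its derivative vanishes almost everywhere on its zero set. Differentiating $\mathbb EH^{t,y}=y+\lambda f(t,y)$ gives $1-\lambda b\le\mathbb P(H^{t,y}\ne0)$ for almost every $y$. A nonzero gap requires the force to reach $0$ or $K$. The martingale bound and continuity in $y$ complete the proof. ∎

### B. Small gaps bound the remaining variance

We must exclude that a finite part of $V$ accumulates at $t=1$ as jamming is approached.

**Lemma 9.** *For $K\ge C$ and $t\ge1/2$,*
$$G(C\sqrt\tau)\ge c\,w(t)^C.\tag{21}$$
*In particular, by (14), $w(t)\to0$ as $t\to1$, uniformly over such $K$.*

*Proof.* Put $R_t=F_t/\sqrt{w(t)}$. On $[0,1/2]$ the drift of $Y$ is at most $C(1+|Y|)$, by (18) and (20). Girsanov's theorem shows that $Z_{1/2}/\sqrt{w(1/2)}\in[3,4]$ with probability at least $c$. On this event $R_{1/2}\in[3,5]$.

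While $R\in[2,6]$, Lemma 8(c) gives $a\ge1/2$. Start at a time $s$ with $R_s\in[3,5]$, and choose units in which $w(s)=1$. Consider the straight line, in the clock $v$, joining $F_s$ to $4/\sqrt2$ in time $1/2$. The tube of radius $1/2$ around it lies in $\{2\le R\le6\}$ and ends in $\{3\le R\le5\}$. A bounded Girsanov shift makes the deviation of $F$ from this line a martingale of volatility at most one, up to its exit from the tube. So $F$ stays in the tube with probability bounded below by an absolute constant.

Repeating this at each halving of $w$ gives $\mathbb P(R_t\in[2,6])\ge cw(t)^C$. On this event, Lemma 8(b) gives $\mathbb P(H>0\mid\mathcal F_t)\ge Q(6)/2$. Also $H_t\le\sqrt\tau$ by (17), so $\mathbb P(H>C\sqrt\tau\mid\mathcal F_t)\le Q(6)/4$ for large $C$. ∎

### C. Proof of Theorem 1

An overlap requires $F=K$, and $H\ge B_1$. Hence, for $K\ge1$,
$$n_o\le\alpha e^{-(K-1)^2/2V},\qquad e\le K^2n_o+\alpha e^{-K^4/2}.\tag{22}$$

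In the other direction, $\mathbb E|Y_t|\le C$ and $\lambda\ge c\tau$ give $\mathbb P(Z_t\ge-C/\tau)\ge1/2$. Jensen's inequality, (19) and Lemma 8(a) give, for all $K$,
$$e\ge\alpha\lambda(t)\,\mathbb E(Z_t-K)_+\ge c\tau\,Q\Big(\frac{K+C/\tau}{\sqrt{v(t)}}\Big).\tag{23}$$
Taking $t=1/2$ shows that $K\to\infty$ as $\sigma\downarrow\sigma_J$. Now take this limit at fixed $t$, and afterwards let $t\to1$ using Lemma 9. We obtain
$$\ln\frac1e=(1+o(1))\frac{K^2}{2V},\qquad\ln\frac1{n_o}=(1+o(1))\frac{K^2}{2V}.\tag{24}$$

Almost everywhere, $d\sigma/de=K\asymp\sqrt{\ln(1/e)}$. Integration gives
$$\Delta\sigma\asymp Ke,\qquad K^2\asymp|\ln\Delta\sigma|.\tag{25}$$
This proves (2) for the subgradient $1/K$. Comparison with $\Delta\sigma/2$ and $2\Delta\sigma$ extends it to all subgradients.

Finally, a configuration with $\mathcal H_{\sigma_J}\le\epsilon N$ has $\mathcal H_\sigma\le(\epsilon+\alpha\Delta\sigma)N$. By (13), its gaps at margin $\sigma_J$ satisfy
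$$\Big|N^{-1}\sum_\mu\psi(h_\mu)-\alpha\mathbb E\psi(H)\Big|\le C\operatorname{Lip}\psi\,\sqrt{K(\epsilon+\Delta\sigma)}+o(1).\tag{26}$$
Such configurations exist for every $\epsilon>0$, and $K\Delta\sigma\le e^{-cK^2}$ for large $K$. The measures $\alpha\operatorname{Law}(H)$ are therefore Cauchy in the Wasserstein distance as $\sigma\downarrow\sigma_J$. Call the limit $\nu_J$. By (26), it is the limiting gap distribution of all configurations with vanishing energy density at $\sigma_J$. ∎

Equation (14) and $n_o\to0$ give $\nu_J((-\infty,0])=1$. Taking $\psi$ to be a linear cutoff in (26), we obtain for $0<u\le1$ and large $K$
$$G_J(u/2)-e^{-cK^2}/u\le G(u)\le G_J(2u)+e^{-cK^2}/u.\tag{27}$$

## V. Inside a rare event: the depth of an overlap

The errors in (24) are too large to see logarithmic corrections. We therefore compare $e$ and $n_o$ directly.

**Proposition 10.** *Let $\ell=\ln K$, and define $t_1,t_2$ by $w(t_1)=K^{-2}$ and $w(t_2)=\ell^6K^{-2}$. Close to jamming,*
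$$c\sqrt{\tau_1}\le\frac e{n_o}\le2\ell^2\sqrt{\tau_2}+Ce^{-\ell^2}.$$

*Proof of the lower bound.* Put $P(z)=\mathbb P(Z_{t_1}\ge z)$. Given $\mathcal F_{t_1}$, an overlap has probability at most $\exp(-K^2(K-F_{t_1})^2/2)$. Using (20) and splitting according to the value of $Z_{t_1}$,
$$\frac{n_o}\alpha\le\sum_{1\le j\le K^2}e^{-(j-2)_+^2/2}\,P(K-j/K)+e^{-cK^4}.$$

Write $P(K+1/K)=Q(x)$. Lemma 8(a) gives $P(K-j/K)\le Q(x-Cj/K)$. Since $n_o\ge e^{-CK^2}$, it follows that $x\le CK$. The inequality $Q(x-s)\le e^{(x_++1)s}Q(x)$ then gives $P(K-j/K)\le e^{Cj}Q(x)$. Summing, $n_o\le CQ(x)$. By the first inequality in (23),
$$e\ge\alpha\lambda(t_1)K^{-1}Q(x)\ge\alpha\sqrt{\tau_1}\,Q(x).$$

*Proof of the upper bound.* Let $T$ be the first time $t<1$ at which $F_t\ge K-\ell\sqrt{w(t)}$, with $T=1$ if there is none. By (17), $H<0$ implies $T<1$, and $H_T\ge-\sqrt{1-T}$ when $T<1$. By Lemma 8(b),
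$$\mathbb P(T<1)\le e^{\ell^2}n_o.\tag{28}$$
We claim that early arrivals are much less likely:
$$\mathbb P(T\le t_2)\le e^{-\ell^2}n_o.\tag{29}$$

Call an event *rare* if its probability is at most $e^{-cK^2}n_o$. By (18), both $v(1/2)$ and $w(1/2)$ are at most $(1-c)V$. By (24), there is thus an $\eta>0$ such that a rise of $(1-\eta)K$ is rare for a martingale with either bound on its quadratic variation. In particular, it is rare that $F$ reaches $(1-\eta/2)K$ by time $1/2$.

For $t\ge1/2$ put $U_t=F_{1/2}+W_t-W_{1/2}$. Let $T_0$ be the first time $t\ge1/2$ with $F_t\le\ell\sqrt{w(t)}$, or $1$ if there is none. From time $1/2$ to $\min(T,T_0)$, Lemma 8(c) gives $1-a\le2e^{-\ell^2/2}$. So $|F-U|\le1/K$ on this interval, outside a rare event. It is also rare that $T_0<T$ and one of $F,U$ afterwards reaches $K-\ell\sqrt V$. Outside rare events we therefore have two implications:

- If $T\le t_2$, then $U_t\ge K-(\ell+1)\sqrt{w(t)}$ for some $t\in[1/2,t_2]$.
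- If $U_1\ge K+2/K$, then $T<1$.

From the first time at which the inequality for $U_t$ holds, $U$ ends above $K+\ell^3/K$ with probability at least $Q(\ell+2)\ge e^{-\ell^2}$. On the other hand, $U_1$ is Gaussian given $F_{1/2}$. When $F_{1/2}\le(1-\eta/2)K$, the bound $Q(x+s)\le e^{-xs}Q(x)$ gives
$$\mathbb P(U_1\ge K+\ell^3/K\mid F_{1/2})\le e^{-c\ell^3}\,\mathbb P(U_1\ge K+2/K\mid F_{1/2}).$$
Combining these facts with (28),
$$\mathbb P(T\le t_2)\le\big(e^{2\ell^2-c\ell^3}+e^{\ell^2-cK^2}\big)n_o,$$
which proves (29).

The event $\{T\le t_2\}$ contributes at most $2\mathbb P(T\le t_2)$ to $\mathbb EH_-$. On $\{t_2<T<1\}$,
$$H_-\le(1+\ell^2)\sqrt{\tau_2}\,\mathbf 1_{H<0}+(H_T-H-\ell^2\sqrt{\tau_2})_+ .$$
The last term has conditional mean at most $e^{-\ell^4/2}$. Equations (28) and (29) finish the proof. ∎

## VI. From the small gaps to the logarithmic exponent

Assume now the hypothesis of Theorem 2. It remains to relate $w$ to $\tau$. At the jamming point itself, a relation between these scales and the small-gap mass is proved in [9]. We need one at positive pressure, and we derive it from the gap law alone.

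In this section all times satisfy $\tau\ge K^{-A}$, with $A$ fixed but arbitrary. The symbol $\lesssim$ denotes an inequality up to a factor $K^{o(1)}$, uniformly over these times. A quantity is *negligible* if it is smaller than every power of $1/K$. Put $L=(\ln K)^{2/3}$, so that $e^{CL}=K^{o(1)}$ while $e^{-cL^2}$ is negligible. The probability of an overlap is also negligible. By (27),
$$G(u)=u^{1-\gamma}K^{o(1)}\qquad(K^{-A}\le u\le L).\tag{30}$$

**Proposition 11.** *In this range, $w(t)=\tau^\gamma K^{o(1)}$.*

The proof has four steps. Write $k(t)=\tau/\lambda(t)^2$, so that $k\le w$ and $w(t)=\int_t^1k(s)\,ds/(1-s)$.

### Step one: a lower bound on $w$

Let $(H',F')$ be a conditionally independent copy of $(H,F)$ given $\mathcal F_t$. By Lemma 5(b),
$$\Pi(t)=\frac\alpha2\,\mathbb E|H-H'|\,|F-F'|.$$
Outside an event of negligible probability, both gaps are nonnegative, $|H-H'|\le L\sqrt\tau$, and $|F-F'|\le L\sqrt w$. The product then vanishes unless one gap is zero and the other lies in $(0,L\sqrt\tau]$. Using Cauchy–Schwarz on the exceptional event, we get
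$$\Pi(t)\lesssim\sqrt{\tau w}\;\tau^{(1-\gamma)/2}.$$

By (16) and the monotonicity of $\Pi$ and $\lambda$,
$$\frac{m\tau^2}{2\lambda(t)}\le\int_t^1\frac\Pi\lambda\,ds\le\Pi(t)\sqrt{\tau w}.$$
It follows that $(1/w)'=(\lambda w)^{-2}\lesssim\tau^{-1-\gamma}$. Integrating from $0$ gives $w\gtrsim\tau^\gamma$.

### Step two: an upper bound on $k$ at points of $S$

Put $\tilde H=Y_t+B_1-B_t\le H$. Then
$$\lambda F_t=\mathbb E[H-\tilde H\mid\mathcal F_t]\ge\mathbb E[\tilde H_--H_-\mid\mathcal F_t].$$
Also $\Pi=\alpha\mathbb E[H_+F_t+H_-(K-F_t)]\ge\alpha\mathbb EH_+F_t$. Up to the negligible error $\alpha\|H\|_2\|H_-\|_2$, we get
$$\lambda\Pi\ge\alpha\mathbb EJ,\qquad J=\mathbb E[H_+\mid\mathcal F_t]\;\mathbb E[\tilde H_-\mid\mathcal F_t].$$

Let $z=Y_t/\sqrt\tau$ and $q=\mathbb P(\sqrt\tau<H\le2\sqrt\tau\mid\mathcal F_t)$. Note that $q\le Q(z-2)$. There are three cases:

- If $z\le0$, the two factors of $J$ are at least $q\sqrt\tau$ and $c\sqrt\tau$.
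- If $0<z\le L$, they are at least $c\sqrt\tau$ and $Q(z+1)\sqrt\tau\ge e^{-CL}q\sqrt\tau$.
- If $z>L$, then $q$ is negligible.

Hence, up to a negligible error,
$$\lambda\Pi\gtrsim\tau\,[G(2\sqrt\tau)-G(\sqrt\tau)].$$

Apply this with $4^{-j}\tau$ in place of $\tau$, for $2\le2^j\le K^\epsilon$. By (30), the brackets sum to at least $G(\sqrt\tau)/2$. Since $\lambda\Pi$ is nonincreasing and $\epsilon$ is arbitrary, $\lambda\Pi\gtrsim\tau^{1+(1-\gamma)/2}$. On $S$ we have $\Pi=m\tau$, so
$$k(t)\lesssim\tau^\gamma\qquad(t\in S).\tag{31}$$

### Step three: a plateau of $\lambda$ smooths the gaps

Suppose $\tau'\le\tau/2$ and $\lambda(t')\ge\lambda(t)/2$. We show that
$$w(t')\gtrsim k(t)\,(\tau'/\tau)^{1-\gamma}.\tag{32}$$
Put $\rho=3L\lambda(t')\sqrt{w(t')}$. The claim is immediate if $\rho\ge\sqrt\tau$, so assume $\rho<\sqrt\tau$.

On $\{0<H\le\sqrt{\tau'}\}$ we have $F=0$. Outside an event of negligible probability, this implies $F_{t'}\le L\sqrt{w(t')}$ and $|H_{t'}|\le2L\sqrt{\tau'}$. Hence $|Y_{t'}|\le\rho$.

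Let $g=(B_{t'}-B_t)/\sqrt{t'-t}$, and condition on $\mathcal F_t$ and the Brownian bridge on $[t,t']$. Then $g$ is a standard Gaussian, and
$$\frac{\partial Y_{t'}}{\partial g}=\frac1{\sqrt{t'-t}}\int_t^{t'}\exp\Big(-\int_s^{t'}\zeta b\Big)ds\in\big[\sqrt\tau/3,\ \sqrt\tau\big].$$
The sets $\{|Y_{t'}|\le\rho\}$ and $\{0\le Y_{t'}\le\sqrt\tau\}$ are therefore intervals in $g$. The first has length at most $6\rho/\sqrt\tau$, the second has length at least $1$, and both lie in one interval of length $6$. If that interval meets $[-L,L]$, the Gaussian density varies on it by at most a factor $e^{CL}$. Otherwise its mass is negligible. Consequently,
$$G(\sqrt{\tau'})\lesssim\frac\rho{\sqrt\tau}\,\mathbb P(0\le Y_{t'}\le\sqrt\tau).$$

On the last event, (20) gives $H_{t'}\le2\sqrt\tau$. By (10) and the martingale bound, $0<H\le4\sqrt\tau$ then has conditional probability at least $1/4$. So $G(\sqrt{\tau'})\lesssim(\rho/\sqrt\tau)\,G(4\sqrt\tau)$, and (30) gives (32).

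### Step four: an upper bound on $k$ everywhere

By (21) and (30), there is a fixed $\kappa\in(0,\gamma)$ with
$$k\le w\lesssim\tau^{2\kappa}.\tag{33}$$
Suppose that $k\lesssim\tau^\gamma$ fails. Then, for some $A,\epsilon>0$ and along a sequence $K\to\infty$, there are times $t_0$ with $\tau_0\ge K^{-A}$ and $k(t_0)\ge K^\epsilon\tau_0^\gamma$.

Let $t$ maximize $k(t)\tau^{-\kappa}$ on $[t_0,1-K^{-A'}]$. The maximum is at least $K^{-A}$, so (33) gives $\tau\gtrsim K^{-A/\kappa}$ and $k(t)\gtrsim K^{-2A}$. We can thus fix $A'$ so large that
$$K^{-A'}\le K^{-\epsilon}\tau,\qquad w(1-K^{-A'})\le K^{-\epsilon}k(t).$$
Since $\kappa<\gamma$, we still have $k(t)\ge K^\epsilon\tau^\gamma$.

Define $t''$ by $\tau''=K^{-\epsilon/2}\tau$. Monotonicity of $\lambda$ gives $k(s)\ge K^{\epsilon/2}(1-s)^\gamma$ on $[t,t'']$. By (31), this interval does not meet $S$, so $\lambda$ is affine on it. The right derivative of $k\tau^{-\kappa}$ at $t$ is nonpositive, which gives $\zeta(t)\tau\le\lambda(t)/2$. Hence $\lambda\ge\lambda(t)/2$ on $[t,t'']$.

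Take $\tau'=K^{-\kappa\epsilon/2}\tau$. Split the integral defining $w(t')$ at $t''$ and at $1-K^{-A'}$, and use the maximality of $t$ on the middle piece:
$$w(t')\le4k(t)\frac{\tau'}\tau+\frac{k(t)}\kappa\Big(\frac{\tau''}\tau\Big)^\kappa+K^{-\epsilon}k(t)\le\Big(5+\frac1\kappa\Big)k(t)\frac{\tau'}\tau.$$
This contradicts (32), because $\gamma>0$.

Thus $k\lesssim\tau^\gamma$. Integrating up to time $1-K^{-A'}$, with $A'$ large, and bounding the remainder by (33), we get $w\lesssim\tau^\gamma$. This proves Proposition 11. ∎

*Proof of Theorem 2.* Proposition 11 and monotonicity of $w$ give $\tau_1,\tau_2=K^{-2/\gamma+o(1)}$. By Proposition 10, $e/n_o=K^{-1/\gamma+o(1)}$. Now (25) gives (3). ∎

## VII. Conclusions and perspectives

For ground states, the logarithmic laws for pressure and energy survive replica symmetry breaking at every $\alpha>2$. The density of overlaps has no anomalous power of $\Delta\sigma$. When the gaps at jamming follow a power law, their exponent enters through the mean depth of an overlap, $p^{1/\gamma+o(1)}$. This depth is a power of $|\ln\Delta\sigma|$.

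This suggests a different reading of the data in [1]. If the $o(1)$ is dropped, Corollary 3 has the local slope
$$\frac{d\ln n_o}{d\ln\Delta\sigma}\simeq1-\frac{0.71}{|\ln\Delta\sigma|}.$$
It equals $0.83$ near $\Delta\sigma=0.015$ and reaches only $0.90$ at $\Delta\sigma=10^{-3}$. The comparison is heuristic, since those simulations concern local minima at $\alpha=4$. A plot of $e/n_o$ against $p$, for which (3) gives the exponent $1/\gamma\simeq2.42$, could distinguish the two proposals.

Two questions remain open here. One is to establish the gap power law for all $\alpha>2$, which would remove the hypothesis of Theorem 2. The other is whether the minima reached by slow compression obey the same laws as the ground states.

## Appendix: the jamming point and the proof of Corollary 3

**Continuity of $\sigma_J$ for $\alpha>2$.** This function is nonincreasing. Use the minimizer at $(\alpha,\sigma)$ as a trial function at $((1-\epsilon)\alpha,\sigma+\eta)$. Concavity and $\alpha F_0=1$ give
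$$\mathcal P<-(1-\epsilon)\eta+\tfrac\epsilon2\sqrt V.$$
Letting $\sigma\downarrow\sigma_J$ and using (18),
$$\sigma_J((1-\epsilon)\alpha)\le\sigma_J(\alpha)+\frac{\epsilon\sqrt{30\alpha}}{2(1-\epsilon)}.$$
This proves continuity.

**Exact satisfiability below $\sigma_J$.** A related repair argument appears in [9]. Let $\sigma<\sigma_J(\alpha)$. Choose $\alpha'>\alpha$ and $\eta>0$ with $\sigma+2\eta<\sigma_J(\alpha')$, and use only the first $n=\lceil M/\alpha'\rceil$ coordinates. With high probability, some unit vector satisfies all but $o(N)$ constraints at margin $\sigma+\eta$. By symmetry, a fixed set of $M-o(N)$ constraints is satisfiable at this margin with probability $e^{-o(N)}$.

The least Euclidean norm of their violations is a $1$-Lipschitz function of the patterns. By Gaussian concentration it is $o(\sqrt N)$ with high probability. The remaining patterns are independent of the minimizer $x$. So the full vector $d_\mu=(\sigma+\eta-\xi_\mu\cdot x)_+$ has norm $o(\sqrt N)$.

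Let $\Xi'$ be the matrix of the $N-n$ unused coordinates, and let $g,g'$ be standard Gaussian vectors in $\mathbb R^M$ and $\mathbb R^{N-n}$. Given $d$, Gordon's inequality [15] states that
$$\mathbb E\min_{z\ge0,\,|z|=1}\big[\delta|\Xi'^{\,T}z|-z\cdot(d-\eta\mathbf 1)\big]\ge\delta\,\mathbb E|g'|-\mathbb E|(\delta g+d-\eta\mathbf 1)_+|.$$
For small fixed $\delta>0$, the right side is at least a positive multiple of $\sqrt N$. By concentration and the minimax theorem, with high probability some $y$ with $|y|\le\delta$ satisfies $\Xi'y\ge d-\eta\mathbf 1$. The vector $(x,y)$ has margin at least $\sigma$. Normalizing it preserves this, since its norm is at least one and $\sigma<0$.

**Proof of Corollary 3.** By (15), $\sigma_J(3)>-1$, so $\alpha_c\ge3$. The preceding facts give $\sigma_J\ge-1$ for $2<\alpha<\alpha_c$ and $\sigma_J\le-1$ for $\alpha>\alpha_c$. By continuity, $\sigma_J(\alpha_c)=-1$.

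For $\alpha>\alpha_c$, the minimal quadratic cost per variable is $O(\alpha-\alpha_c)$. Indeed, one can solve slightly fewer than $\alpha_cN$ constraints, and the others are independent of the solution. The cap estimate in the proof of Proposition 4 also applies to the quadratic cost. Hence Gibbs samples have vanishing quadratic cost per variable in the ordered limit of [9].

By Cauchy–Schwarz, their linear cost per variable on the first $\lfloor\alpha_cN\rfloor$ constraints vanishes too. The other constraints form a vanishing fraction. By (26), the gap distribution of these samples tends to $\nu_J$. The limiting function of [9] therefore lies between $G_J(u/2)/\alpha_c$ and $G_J(u)/\alpha_c$. Thus Theorem 2 applies with $\gamma=1/(2+\theta)$. ∎

## References

[1] S. Franz, A. Sclocchi and P. Urbani, *Surfing on minima of isostatic landscapes: avalanches and unjamming transition*, arXiv:2010.02158.

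[2] C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel, Phys. Rev. E **68**, 011306 (2003).

[3] S. Franz, A. Sclocchi and P. Urbani, Phys. Rev. Lett. **123**, 115702 (2019).

[4] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, Nat. Commun. **5**, 3725 (2014).

[5] M. Wyart, Phys. Rev. Lett. **109**, 125502 (2012).

[6] G. Györgyi and P. Reimann, Phys. Rev. Lett. **79**, 2746 (1997).

[7] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint, 24 September 2026, github.com/openai/math.

[9] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint, 24 September 2026, github.com/openai/math.

[10] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[11] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015); A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

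[12] A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017); W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017).

[13] J.-C. Mourrat, *Un-inverting the Parisi formula*, arXiv:2308.10715.

[14] J. Kuelbs and W. V. Li, *Some shift inequalities for Gaussian measures*, in *High Dimensional Probability*, Birkhäuser (1998).

[15] Y. Gordon, Israel J. Math. **50**, 265 (1985).
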